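\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conj}{Conjecture}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Sharp thresholds for the pairwise independent correlation gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we find sharp conditions on the marginal probabilities under which the pairwise independent correlation gap of every nonnegative monotone submodular function is at most $4/3$. With unrestricted marginals, this bound is known to hold for at most four elements and to fail for five. We prove it for any number of elements when (a) the probabilities other than the largest sum to at most $1$, (b) the probabilities other than the smallest are at least $1/2$, or (c) the complementary probabilities satisfy (a). The constants $1$ and $1/2$ in (a) and (b) are best possible. Cases (a) and (c) remove the side conditions from the theorem of Ramachandra and Natarajan on small and large probabilities. We also compute the exact worst-case gap in four families of regimes. Under the hypotheses of that earlier theorem, the exact values are $16/13$ and $16/15$. Two examples supply the lower bounds and lead to a conjecture.
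\end{abstract}

\section{Introduction}
The expected value of a submodular function of a random set depends on the joint distribution of the elements, and not only on their marginal probabilities. The correlation gap \cite{ccpv07,adsy} compares the best joint distribution with the mutually independent one. For nonnegative monotone submodular functions it never exceeds $e/(e-1)$. Ramachandra and Natarajan \cite{rn23,rn25} replaced the independent distribution in this comparison by the best pairwise independent one. They obtained the smaller bound $4/3$ for three elements, and for any number of elements with sufficiently small or sufficiently large probabilities. They conjectured that $4/3$ is always valid.

The role of the dimension in this conjecture is now understood. The same authors found a counterexample with five elements \cite{rn26}. Ramachandra \cite{r26} gave a computer-assisted proof for four elements and showed that the worst case tends to $e/(e-1)$ as the dimension grows. A $4/3$ bound for all dimensions and all monotone submodular functions must therefore restrict the marginal probabilities. We ask how weak the restriction can be, and find a sharp threshold both for small and for large probabilities.

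\subsection{Preliminaries}
Let $N=\{1,\ldots,n\}$ with $n\ge2$. Throughout, $f:2^N\to\mathbb{R}_+$ is monotone and submodular: for $i\notin S$, the increment $f(S\cup\{i\})-f(S)$ is nonnegative and nonincreasing in $S$. A random set $A\subseteq N$ has marginals $\mb{x}\in[0,1]^n$ if $\PP(i\in A)=x_i$ for every $i$. The concave closure $f^+(\mb{x})$ is the maximum of $\E f(A)$ over such sets. The multilinear extension $F(\mb{x})$ is the value of $\E f(A)$ when the events $\{i\in A\}$ are mutually independent. We read $0/0$ as $1$.

We use the following standard facts (see \cite{nwf,ccpv07,ccpv11} for the first two).
\begin{itemize}
\item Each partial derivative $\partial_iF$ is nonnegative, and is nonincreasing in every coordinate. Thus $F$ is nondecreasing and concave along nonnegative directions.
\item For every $S\subseteq N$,
\begin{equation}\label{eq:dual}
f^+(\mb{x})\le f(S)+\sum_{i\in N}x_i\big(f(S\cup\{i\})-f(S)\big).
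\end{equation}
\item Call $f$ \emph{reduced} if $f(\emptyset)=0$ and $f(N\setminus\{i\})=f(N)$ for all $i$. Subtracting
\[
\ell(S)=f(\emptyset)+\sum_{i\in S}\big(f(N)-f(N\setminus\{i\})\big)
\]
from $f$ leaves a reduced monotone submodular function. The number $\E\ell(A)$ is nonnegative and depends only on the marginals of $A$. Hence, for a given $A$ with marginals $\mb{x}$ and a given $\gamma\le1$, it suffices to prove $\E f(A)\ge\gamma f^+(\mb{x})$ for reduced functions.
\end{itemize}

\section{Marginal Regimes with Pairwise Independence}
A random set $A$ with marginals $\mb{x}$ is pairwise independent if $\PP(i,j\in A)=x_ix_j$ for all $i\ne j$.

\begin{definition}[\cite{rn25}]
The pairwise independent extension $f^{++}(\mb{x})$ is the maximum of $\E f(A)$ over pairwise independent sets $A$ with marginals $\mb{x}$. The pairwise independent correlation gap is $f^+(\mb{x})/f^{++}(\mb{x})$.
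\end{definition}

By definition, $F\le f^{++}\le f^+$. From now on, the elements are labelled so that $x_1\le\cdots\le x_n$. For general $n$ and $f$, Theorem 8 of \cite{rn25} bounds the gap by $4/3$ under either of the hypotheses
\begin{align}
&\textstyle\sum_{i=1}^{n-1}x_i\le1 \ \text{ and }\ x_n\le 1/4,\label{eq:oldsmall}\\
&\textstyle\sum_{i=2}^{n}x_i\ge n-2 \ \text{ and }\ x_1\ge 3/4.\label{eq:oldlarge}
\end{align}
For the single function $f(S)=\min(|S|,1)$, the bound holds for all $\mb{x}$ \cite{rn23}. The later papers \cite{rn26,r26} do not weaken \eqref{eq:oldsmall} or \eqref{eq:oldlarge} for general $n$. Under mutual independence, refined bounds have been given in terms of the dimension \cite{cvz}, the rank and girth of a matroid \cite{hklv}, and, for nonmonotone functions, the largest probability \cite{cl}.

\subsection{Main Results}
\begin{theorem}\label{thm:main}
For any $n$ and any nonnegative monotone submodular $f$, we have $f^+(\mb{x})/f^{++}(\mb{x})\le4/3$ in each of the following cases:
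\[
\textup{(a)}\ \sum_{i=1}^{n-1}x_i\le1,\qquad
\textup{(b)}\ x_2\ge\frac12,\qquad
\textup{(c)}\ \sum_{i=2}^{n}x_i\ge n-2.
\]
The value $4/3$ is attained in each case. For every $\varepsilon>0$, the bound fails if $1$ is replaced by $1+\varepsilon$ in \textup{(a)}, or if $1/2$ is replaced by $1/2-\varepsilon$ in \textup{(b)}.
\end{theorem}

When $n=3$, either $x_2\ge1/2$ or $x_1+x_2<1$. So Theorem \ref{thm:main} also contains the three-element theorem of \cite{rn25}. In every case, the bound is achieved by an explicit distribution that depends on $\mb{x}$ but not on $f$. We make no claim that the constant in (c) is optimal.

\begin{theorem}\label{thm:exact}
In each regime of Table \ref{tab:exact}, the supremum of $f^+(\mb{x})/f^{++}(\mb{x})$ over all $n$, all $f$ and all $\mb{x}$ in the regime is the value shown. In particular, it is $16/13$ under \eqref{eq:oldsmall} and $16/15$ under \eqref{eq:oldlarge}.
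\end{theorem}

\begin{table}[htbp]
\caption{Exact worst-case pairwise independent correlation gaps.}\label{tab:exact}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{clll}
 & Regime & Range of $p$ & Worst-case gap\\ \hline
1 & $\sum_{i=1}^{n-1}x_i\le1,\ x_n\le p$ & $0<p\le1/2$ & $1/(1-p+p^2)$\\
2 & $x_2\ge p$ & $1/2\le p\le1$ & $1/(1-p+p^2)$\\
3 & $\sum_{i=2}^{n}x_i\ge n-2,\ x_1\ge p$ & $1/2\le p\le1$ & $1/(1-(1-p)^2)$\\
4 & $x_2\ge p$ & $p=1-e^{-1/k},\ k=1,2,\ldots$ & $e/(e-kp)$\\ \hline
\end{tabular}
\end{table}

Sections \ref{sec:small} and \ref{sec:large} contain the upper bounds. Section \ref{sec:examples} gives the lower bounds and completes both proofs.

\section{Upper Bound for General $n$ with Small Values in $\mb{x}$}\label{sec:small}
In this section, write
\[
M=N\setminus\{n\},\qquad a=x_n,\qquad b=x_{n-1},\qquad \sigma=\sum_{i\in M}x_i.
\]
Let $R\subseteq M$ contain each $i$ independently with probability $x_i/b$, and let $R=\emptyset$ if $b=0$.

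Our distribution is the mixture in Table \ref{tab:dist}. Its first two rows, and the use of a rescaled product distribution, come from \cite{rn23}. The analysis in \cite{rn25} bounds the value of every set containing $n$ by $f(\{n\})$, which leads to the restriction $x_n\le1/4$. We choose the remaining rows so that these sets contribute enough additional value.

\begin{table}[htbp]
\caption{A pairwise independent mixture for $\sigma\le1$.}\label{tab:dist}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
Set & Weight\\ \hline
$\emptyset$ & $(1-a)(1-\sigma)$\\
$\{i\}$, for each $i\in M$ & $(1-a)x_i$\\
$\{n\}$ & $(a-b)(1-\sigma)+b(1-b)$\\
$\{i,n\}$, for each $i\in M$ & $(a-b)x_i$\\
$R\cup\{n\}$ & $b^2$\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:dist}
If $\sigma\le1$, then Table \ref{tab:dist} defines a pairwise independent set $A$ with marginals $\mb{x}$.
\end{lemma}
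\begin{proof}
The weights are nonnegative. The first two rows have total weight $1-a$, and the last three have total weight $a$. For distinct $i,j\in M$, the last row contributes $bx_i$ to $\PP(i\in A)$ and $x_ix_j$ to $\PP(i,j\in A)$. Hence
\[
\PP(i,n\in A)=(a-b)x_i+bx_i=ax_i,\qquad \PP(i\in A)=x_i,\qquad \PP(i,j\in A)=x_ix_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:R}
If $\sigma\le1$ and $g:2^M\to\mathbb{R}_+$ is monotone, then $\E g(R)\ge\sum_{i\in M}x_i\,g(\{i\})$.
\end{lemma}
\begin{proof}
We may assume $b>0$. Fix $T\subseteq M$ and let $t=\sum_{i\in T}x_i$. We claim that $\PP(R\cap T\ne\emptyset)\ge t$. If $n-1\in T$, the probability is $1$. Otherwise $b+t\le\sigma\le1$, and
\[
\PP(R\cap T\neq\emptyset)\ge1-e^{-t/b}\ge1-\frac1{1+t/b}=\frac{t}{b+t}\ge t.
\]
Apply the claim to $T_\lambda=\{i\in M:g(\{i\})>\lambda\}$. By monotonicity,
\[
\E g(R)\ge\int_0^\infty\PP(R\cap T_\lambda\ne\emptyset)\,d\lambda
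\ge\int_0^\infty\sum_{i\in T_\lambda}x_i\,d\lambda=\sum_{i\in M}x_i\,g(\{i\}).\qedhere
\]
\end{proof}

The two lemmas give a bound in terms of the two largest probabilities.

\begin{theorem}\label{thm:small}
If $\sum_{i=1}^{n-1}x_i\le1$, then
\[
f^{++}(\mb{x})\ge\Big(1-\max\big\{x_n(1-x_n),\;x_{n-1}(1-x_{n-1})\big\}\Big)f^+(\mb{x}).
\]
\end{theorem}
\begin{proof}
Assume $f(\emptyset)=0$, and put
\[
P=f^+(\mb{x}),\quad w=f(\{n\}),\quad U=\sum_{i\in M}x_if(\{i\}),\quad V=\sum_{i\in M}x_i\big(f(\{i,n\})-w\big).
\]
Inequality \eqref{eq:dual} with $S=\emptyset$ and $S=\{n\}$ gives
\[
U\ge P-aw,\qquad V\ge P-w.
\]
Let $A$ be the set in Lemma \ref{lem:dist}. Lemma \ref{lem:R}, applied to $g(S)=f(S\cup\{n\})-w$, gives
\[
\E f(A)=aw+(1-a)U+(a-b)V+b^2\,\E g(R)\ge aw+(1-a)U+(a-b+b^2)V.
\]
The coefficients of $U$ and $V$ are nonnegative. If $w\le P$, substituting both lower bounds yields
\[
\E f(A)\ge P-a(1-a)\,w-b(1-b)\,(P-w),
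\]
which implies the claim. If $w>P$, use $V\ge0$ instead:
\[
\E f(A)\ge(1-a)P+a^2w\ge\big(1-a(1-a)\big)P.\qedhere
\]
\end{proof}

A rescaling turns this into a condition on the expected size of the random set.

\begin{corollary}\label{cor:size}
If $\sum_{i=1}^nx_i\le4/3$, then $f^+(\mb{x})/f^{++}(\mb{x})\le4/3$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:small}, we may assume $\sigma>1$. Then $u=x_n/\sigma<1/3$. Adding elements independently to a pairwise independent set preserves pairwise independence, so $f^{++}(\mb{x})\ge f^{++}(\mb{x}/\sigma)$. Replacing a random set by $\emptyset$ with probability $1-1/\sigma$ shows that $f^+(\mb{x}/\sigma)\ge f^+(\mb{x})/\sigma$. Theorem \ref{thm:small} at $\mb{x}/\sigma$ now gives
\[
f^{++}(\mb{x})\ge\frac{1-u+u^2}{\sigma}\,f^+(\mb{x})=\frac{1+u^3}{\sum_ix_i}\,f^+(\mb{x})\ge\frac34f^+(\mb{x}).\qedhere
\]
\end{proof}

\section{Upper Bounds for General $n$ with Large Values in $\mb{x}$}\label{sec:large}
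Now let $L=N\setminus\{1\}$. For $\mb{y}\in[0,1]^L$ and $j\in\{0,1\}$, write $F_j(\mb{y})=F(j,\mb{y})$. Then $0\le\partial_iF_1\le\partial_iF_0$. Given a path $\mb{y}(\cdot)$ in $[0,1]^L$, we set
\begin{equation}\label{eq:h}
h_j(s)=F_j(\mb{y}(s)),\qquad h(s)=(1-x_1)h_0(s)+x_1h_1(s)=F(x_1,\mb{y}(s)).
\end{equation}

In case (b), mutual independence is already enough. The classical proof of the $e/(e-1)$ bound \cite{ccpv07} follows $F$ from the empty set towards $\mb{x}$. Here we integrate between $\mb{x}$ and the point at which all of $L$ is present.

\begin{theorem}\label{thm:large}
If $x_2\ge p\ge1/2$, then $f^{++}(\mb{x})\ge F(\mb{x})\ge(1-p+p^2)f^+(\mb{x})$.
\end{theorem}
\begin{proof}
Assume that $f$ is reduced, and put
\[
q=1-p,\qquad P=f^+(\mb{x}),\qquad m=f(N)=f(L),\qquad c=x_1f(\{1\}).
\]
Note that $m\ge P$. The proof has four steps.

\smallskip\noindent\emph{1. The path.}
For $s\in[0,1]$ and $i\in L$, let $y_i(s)=\min(1,sx_i/p)$. Then $y_i(s)\ge s$, and
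\[
h(0)=c,\qquad h(p)=F(\mb{x}),\qquad h(1)=m.
\]
The functions $y_i,h_0,h_1,h$ are continuous and piecewise polynomial. Statements about derivatives below hold outside a finite set of values of $s$. Each term of $h_j'=\sum_{i\in L}y_i'\,\partial_iF_j(\mb{y})$ is a product of nonnegative nonincreasing functions of $s$. Thus $h$ is concave, and
\begin{equation}\label{eq:conc}
h-c-sh'\ge0.
\end{equation}

\smallskip\noindent\emph{2. A bound for a fixed set.}
Let $B\subseteq L$ have indicator vector $\mb{z}$. For each $i\in L$,
\[
y_i-sz_i\ge s\,y_i'\,(1-pz_i/x_i).
\]
Indeed, equality holds when $y_i<1$. When $y_i=1$, the right side vanishes and the left side is nonnegative. The directions $\mb{z}$ and $\mb{y}-s\mb{z}$ are both nonnegative. Concavity along them, followed by the last inequality and $0\le\partial_iF_j\le\partial_iF_0$, gives
\begin{align}
sF_j(\mb{z})+(1-s)F_j(\mb{0})&\le F_j(s\mb{z})\notag\\
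&\le F_j(\mb{y})-\sum_{i\in L}(y_i-sz_i)\,\partial_iF_j(\mb{y})\notag\\
&\le h_j-sh_j'+s\sum_{i\in B}\frac{p}{x_i}\,y_i'\,\partial_iF_0(\mb{y}).\label{eq:fixed}
\end{align}

\smallskip\noindent\emph{3. Averaging.}
Let $A$ be a random set attaining $f^+(\mb{x})$, and take $B=A\cap L$. The last term of \eqref{eq:fixed} has expectation $ps\,h_0'$. First choose $j=1$ if $1\in A$ and $j=0$ otherwise. Taking expectations gives
\begin{equation}\label{eq:avg1}
sP+(1-s)c\le h-sh'+ps\,h_0'.
\end{equation}
Next choose $j=0$ always. Submodularity gives $\E f(A\cap L)\ge P-c$, so
\begin{equation}\label{eq:avg2}
s(P-c)\le h_0-qs\,h_0'.
\end{equation}
Define $\psi(s)=s(P-c)-ph_0(s)$. Then \eqref{eq:avg1} and \eqref{eq:avg2} become
\[
h-c-sh'\ge s\psi',\qquad qs\psi'\ge\psi.
\]
Let $\varphi=\max(\psi,0)$, which is again continuous and piecewise polynomial. We obtain
\begin{equation}\label{eq:phi}
h-c-sh'\ge s\varphi',\qquad s\varphi'\ge2\varphi.
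\end{equation}
Where $\psi>0$, this follows from the preceding inequalities and $q\le1/2$. Elsewhere $\varphi=\varphi'=0$, and it follows from \eqref{eq:conc}.

\smallskip\noindent\emph{4. A monotone quantity.}
On $[p,1]$, consider the continuous function
\[
\Phi(s)=\frac{h(s)-c}{s}+\frac{2(s-p)}{s^2}\,\varphi(s).
\]
Since $2p-s\ge0$, the inequalities \eqref{eq:phi} give
\begin{align*}
s^2\Phi'&=-(h-c-sh')+2(s-p)\varphi'+(2p-s)\frac{2\varphi}{s}\\
&\le\big(-s+2(s-p)+(2p-s)\big)\varphi'=0.
\end{align*}
Hence $\Phi(p)\ge\Phi(1)$, that is,
\[
F(\mb{x})\ge qc+pm+2pq\,\varphi(1).
\]
Finally, $2p\,\varphi(1)\ge\varphi(1)\ge\psi(1)=P-c-pm$. Therefore
\[
F(\mb{x})\ge qc+pm+q(P-c-pm)=qP+p^2m\ge(1-p+p^2)P.\qedhere
\]
\end{proof}

Case (c) allows $x_2<1/2$. To treat it, we apply Lemma \ref{lem:dist} to the set of missing elements. The same complementation is used in \cite{rn23,rn25}.

\begin{theorem}\label{thm:comp}
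If $\sum_{i=2}^nx_i\ge n-2$, then
\[
f^{++}(\mb{x})\ge\max\Big\{\frac34,\;1-(1-x_1)(1-x_2)\Big\}f^+(\mb{x}).
\]
\end{theorem}
\begin{proof}
Let $q_i=1-x_i$. Then $q_1\ge\cdots\ge q_n$ and $\sum_{i\in L}q_i\le1$. Lemma \ref{lem:dist}, with the order of the elements reversed, gives a pairwise independent set $T$ with marginals $\mb{q}$. Its complement is pairwise independent with marginals $\mb{x}$. In this construction, $R\subseteq L$ contains $i$ with probability $q_i/q_2$ (and is empty if $q_2=0$).

We may assume that $f$ is reduced and, unless it vanishes identically, that $f(N)=1$. The function $D(S)=1-f(N\setminus S)$ is supermodular, takes values in $[0,1]$, and vanishes when $|S|\le1$. Put $d_i=D(\{1,i\})$ for $i\in L$. Supermodularity gives
\[
D(S\cup\{1\})\ge\sum_{i\in S}d_i\qquad\text{for all } S\subseteq L.
\]
In particular, $d_0:=1-\sum_{i\in L}d_i\ge0$. Under any distribution with marginals $\mb{x}$, elements $1$ and $i$ are both missing with probability at least $r_i:=\max(q_i-x_1,0)$. Hence
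\begin{equation}\label{eq:opt}
1-f^+(\mb{x})\ge\sum_{i\in L}d_ir_i.
\end{equation}
For our distribution, Table \ref{tab:dist} gives
\begin{equation}\label{eq:loss}
1-\E f(N\setminus T)=\E D(T)=(q_1-q_2)\sum_{i\in L}q_id_i+q_2^2\,\E D(R\cup\{1\}).
\end{equation}
This is at most $(q_1-q_2)q_2+q_2^2=q_1q_2$. As $f^+(\mb{x})\le1$, the factor $1-q_1q_2$ follows.

For the factor $3/4$, Theorem \ref{thm:large} lets us assume $x_2<1/2$. Then $2\in R$ always. With $\pi=\PP(R\ne\{2\})$, we have $\E D(R\cup\{1\})\le d_2+(1-d_2)\pi$. Substituting in \eqref{eq:loss},
\begin{equation}\label{eq:loss2}
\E D(T)\le d_0\,q_2^2\pi+d_2\,q_1q_2+\sum_{i\ge3}d_i\big(q_2^2\pi+(x_2-x_1)q_i\big).
\end{equation}
We bound the three kinds of coefficient, using $\sum_{i\ge3}q_i\le x_2$.
\begin{enumerate}
\item The union bound gives $q_2^2\pi\le q_2x_2\le1/4$.
\item We have $r_2=1-x_1-x_2$ and $x_1x_2\le(x_1+x_2)^2/4\le(1-r_2)/4$. Thus
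\[
q_1q_2=r_2+x_1x_2\le\tfrac14+\tfrac34r_2.
\]
\item Fix $i\ge3$. Independence, together with the union bound over $L\setminus\{2,i\}$, gives
\[
1-\pi\ge\Big(1-\frac{q_i}{q_2}\Big)\Big(1-\frac{x_2-q_i}{q_2}\Big).
\]
Equivalently, $q_2^2\pi\le q_2x_2-q_i(x_2-q_i)$. Since $q_i\le x_2<1/2$,
\[
q_2^2\pi+(x_2-x_1)q_i\le\tfrac14+q_i(q_i-x_1)\le\tfrac14+\tfrac34r_i.
\]
\end{enumerate}
Combining these estimates with \eqref{eq:loss2} and \eqref{eq:opt} gives
\[
\E D(T)\le\frac14+\frac34\sum_{i\in L}d_ir_i\le1-\frac34f^+(\mb{x}).\qedhere
\]
\end{proof}

The last bound of this section also applies below the threshold $1/2$. It adapts the Poisson clock argument of \cite{ccpv07} to allow one element with an unrestricted probability.

\begin{theorem}\label{thm:below}
Let $0<p<1$ and $\tau=-\ln(1-p)/p$. If $x_2\ge p$, then
\[
f^{++}(\mb{x})\ge F(\mb{x})\ge\Big(1-\frac1{e\tau}\Big)f^+(\mb{x}).
\]
\end{theorem}
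\begin{proof}
We may assume $f(\emptyset)=0$ and $f^+(\mb{x})=1$. Use \eqref{eq:h} with the path $y_i(t)=1-e^{-tx_i}$. Since $-\ln(1-z)/z$ increases with $z$, we have $y_i(\tau)\le x_i$ for $i\in L$. Hence $F(\mb{x})\ge h(\tau)$.

Let $S$ have the product distribution with marginals $(j,\mb{y}(t))$. For $i\in L$, the expected increment $\E[f(S\cup\{i\})-f(S)]$ equals $(1-y_i)\partial_iF_j(\mb{y})$, and $y_i'=x_i(1-y_i)$. Averaging \eqref{eq:dual} for $j=0$ and $j=1$ therefore gives
\begin{equation}\label{eq:ode}
h_0'\ge1-h,\qquad h_1'\ge1-h_1.
\end{equation}
Put $r=1-x_1$. The first inequality implies $\big(e^{rt}(1-h)\big)'\le-x_1e^{rt}h_1'$. Since $h(0)=x_1h_1(0)$, integration yields
\begin{equation}\label{eq:I}
e^{r\tau}\big(1-h(\tau)\big)\le1-x_1I,\qquad\text{where}\quad I=h_1(0)+\int_0^\tau e^{rt}h_1'(t)\,dt.
\end{equation}

Let $G(t)=\int_0^te^{-x_1u}\,du$. We claim that $I\ge\min(1,G(\tau))$. If $h_1(\tau)\ge1$, then $I\ge h_1(\tau)\ge1$, because $h_1'\ge0$. Otherwise, by \eqref{eq:ode}, the function $\kappa(t)=e^t(1-h_1(t))$ is nonincreasing on $[0,\tau]$ with values in $(0,1]$. Substituting $h_1'=e^{-t}(\kappa-\kappa')$ and integrating by parts,
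\[
I=1-\kappa(0)+G(\tau)\kappa(\tau)+\int_0^\tau\big(-\kappa'(t)\big)\big(G(t)+e^{-x_1t}\big)\,dt.
\]
Now $G(t)+e^{-x_1t}\ge x_1G(t)+e^{-x_1t}=1$. Thus $I\ge1-\kappa(\tau)+G(\tau)\kappa(\tau)$, which proves the claim.

By the claim, $1-x_1I\le\max(r,e^{-x_1\tau})$. Since $ze^{-z\tau}\le1/(e\tau)$ for all $z\ge0$, inequality \eqref{eq:I} gives
\[
1-h(\tau)\le\max\big(re^{-r\tau},e^{-\tau}\big)\le\frac1{e\tau}.\qedhere
\]
\end{proof}

\section{Two Examples}\label{sec:examples}
Both examples use a partition of $N$ into blocks $B_j$ and the function
\begin{equation}\label{eq:block}
f(S)=1-\prod_j\Big(1-\frac{|S\cap B_j|}{|B_j|}\Big).
\end{equation}
This is the probability that $S$ meets a set formed by choosing one element from each block, uniformly and independently. It is therefore a coverage function, and so is monotone and submodular. Up to scaling, the counterexample of \cite{rn26} is the case of block sizes $1,2,2$. Coverage functions on many large blocks are used in \cite{r26}. Here we choose the blocks and probabilities so as to approach the thresholds in Theorem \ref{thm:main}.

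Suppose that all elements of $B_j$ have probability $p_j$, where $\sum_jp_j=1$. Selecting the set $B_j$ with probability $p_j$ shows that $f^+(\mb{x})=1$. It remains to bound $f^{++}(\mb{x})$.

\begin{example}\label{ex:small}
\textit{The threshold for small probabilities.}
Take singleton blocks $\{u\}$ and $\{v\}$ with probabilities $\alpha$ and $\beta$. Add $K$ blocks of size two whose elements have probability $t/K$, where $\alpha+\beta+t=1$. For a set $S$, let $X_u$ and $X_v$ indicate the presence of $u$ and $v$. Let $C=|S\setminus\{u,v\}|$, and let $W$ count the two-element blocks contained in $S$. Then
\[
f(S)\le X_u+(1-X_u)\,\frac{1+C+3X_v}{4}+\frac W4.
\]
Indeed, the right side is at least $1$ if $X_u=1$, if $X_v=1$, or if $W\ge1$ (which forces $C\ge2$). In the remaining case, $f(S)=1-2^{-C}\le(1+C)/4$, because $C$ is a nonnegative integer.

The right side is a multilinear polynomial of degree two in the indicators of the elements. Its expectation is thus fixed by pairwise independence, and
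\begin{equation}\label{eq:ex1}
f^{++}(\mb{x})\le\alpha+(1-\alpha)\,\frac{1+2t+3\beta}{4}+\frac{t^2}{4K}.
\end{equation}
Choose $(\alpha,\beta,t)=(\frac12-\delta,\,0,\,\frac12+\delta)$ with $0<\delta<\frac12$. The bound becomes
\[
\frac34-\frac{\delta(1-2\delta)}{4}+\frac{t^2}{4K},
\]
which is below $3/4$ for large $K$. For large $K$, element $u$ also has the largest probability, and the other probabilities sum to $1+2\delta$. So the constant $1$ in case (a) cannot be increased.

With $(\alpha,\beta,t)=(0.42,0.11,0.47)$, the bound \eqref{eq:ex1} tends to $0.74915$ as $K\to\infty$, while $\sum_ix_i=1.47$. The best possible limit on the expected size in Corollary \ref{cor:size} therefore lies between $4/3$ and $1.47$. We do not determine it.
\end{example}

\begin{example}\label{ex:large}
\textit{The threshold for large probabilities.}
Let $k$ be a positive integer with $kp\le1$. Take one singleton block with probability $1-kp$, and $k$ blocks of size $m$ whose elements have probability $p$. Then $x_2\ge p$.

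Under any pairwise independent distribution, the selected fraction $Z$ of a block of size $m$ has mean $p$ and variance $p(1-p)/m$. Hence $\E|Z-p|\le1/(2\sqrt m)$. The product in \eqref{eq:block} is $1$-Lipschitz in each factor, so
\begin{equation}\label{eq:ex2}
f^{++}(\mb{x})\le1-kp(1-p)^k+\frac{k}{2\sqrt m}.
\end{equation}
The function $2p(1-p)^2$ is strictly decreasing on $[1/3,1/2]$ and equals $1/4$ at $p=1/2$. With $k=2$ and $m$ large, the gap therefore exceeds $4/3$ for every $p\in[1/3,1/2)$. So the constant $1/2$ in case (b) cannot be decreased.

Nor can (b) be weakened to $x_3\ge1/2$. Take two singleton blocks with probability $1/4$ each, and one block of size $m$ with probabilities $1/2$. The same argument gives $f^{++}(\mb{x})\le 23/32+1/(2\sqrt m)$, which is below $3/4$ for large $m$.
\end{example}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:exact}]
Since $z(1-z)\le1/4$, cases (a), (b) and (c) follow from Theorems \ref{thm:small}, \ref{thm:large} and \ref{thm:comp}. The instance $f(S)=\min(|S|,1)$ with $\mb{x}=(1/2,1/2)$ belongs to all three cases and has gap $4/3$. Examples \ref{ex:small} and \ref{ex:large} show that the two thresholds are best possible.

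The upper bounds in rows 1--4 of Table \ref{tab:exact} follow from Theorems \ref{thm:small}, \ref{thm:large}, \ref{thm:comp} and \ref{thm:below}, respectively. In row 4 we use $\tau=1/(kp)$.

For the lower bounds in rows 1--3, take $f(S)=\min(|S|,1)$. In row 1, let $x_n=p$, and let the other probabilities be at most $p$ with sum $1-p$. Then $f^+(\mb{x})=1$. Every pairwise independent set $A$ with these marginals satisfies
\[
\E f(A)\le\PP(n\in A)+\sum_{i<n}\PP(i\in A,\ n\notin A)=p+(1-p)^2=1-p+p^2.
\]
In rows 2 and 3, take $n=2$ with $\mb{x}=(1-p,p)$ and $\mb{x}=(p,p)$, respectively. Then $f^+(\mb{x})=1$, while $f^{++}(\mb{x})=F(\mb{x})$ equals $1-p+p^2$ and $1-(1-p)^2$, respectively. In row 4, we have $kp<1$ and $(1-p)^k=1/e$. Letting $m\to\infty$ in \eqref{eq:ex2} gives the matching lower bound.
\end{proof}

Below the threshold $1/2$, Theorem \ref{thm:exact} shows that Example \ref{ex:large} is asymptotically extremal at one point of each interval $(1/(k+1),1/k)$, namely $p=1-e^{-1/k}$. We have not proved this for the other values of $p$, and leave it as a conjecture.

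\begin{conj}
Let $0<p<1/2$ and $k=\lfloor1/p\rfloor$. Over all $n$, all nonnegative monotone submodular $f$ and all $\mb{x}$ with $x_2\ge p$,
\[
\sup\frac{f^+(\mb{x})}{f^{++}(\mb{x})}=\frac1{1-kp(1-p)^k}.
\]
\end{conj}

\end{document}
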